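\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Ec}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bd}{B^{\mathrm{det}}}
\newcommand{\Br}{B^{\mathrm{rec}}}
\newcommand{\bd}{\beta_{\mathrm{det}}}
\newcommand{\br}{\beta_{\mathrm{rec}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Risk}{Risk}

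\title{Planted clique detection and recovery from order-invariant summaries of a dense hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adjacency matrix compresses a $d$-uniform hypergraph on $n$ vertices into $O(n^2\log n)$ bits. Alaluusua and Vinay Kumar showed that a planted clique of size $k\gg\sqrt n$ can still be found after this compression. We determine how much can be gained by changing the estimator and the compression itself, for fixed $d\ge3$, fixed hyperedge probability and unrestricted running time. We allow every order-invariant summary, a class containing all non-adaptive integer linear sketches and all one-pass algorithms whose output does not depend on the input order. Up to logarithmic factors, the adjacency matrix is the best such summary of its size: it permits detection and exact recovery down to $k=n^{(d-2)/(2d-3)}$, and no summary of that size does better. More generally, for $k=n^{\kappa}$ with $\kappa\in(0,1)$ outside $d-1$ explicit breakpoints, we find the exponent of the least summary size for both problems. The two exponents are distinct, piecewise linear and discontinuous. The lower bounds treat each Fourier level of the likelihood ratio with its own random partition of the hyperedges.
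\end{abstract}

\tableofcontents

\section{Introduction}

A $d$-uniform hypergraph on $[n]$ is a vector $H\in\{0,1\}^{\cE}$, where $\cE\coloneqq\binom{[n]}d$. Since this vector is large, it is often replaced by a table of counts. For $1\le t\le d$, the \emph{codegree table of order $t$} is
\[
A^{(t)}_T\coloneqq\sum_{e\supseteq T}H_e,\qquad T\in\binom{[n]}t .
\]
Thus $A^{(1)}$ is the degree sequence, $A^{(2)}$ is the \emph{adjacency matrix}, and $A^{(d)}=H$. Alaluusua and Vinay Kumar~\cite{AK} studied what can be inferred from $A^{(2)}$ in the following model.

\begin{definition}[Hypergraph planted clique model]
Fix $d\ge2$ and $p\in(0,1)$. For $S\subseteq[n]$, let $\P_S$ be the law under which the $H_e$ are independent, with $H_e=1$ for $e\subseteq S$ and $H_e\sim\mathrm{Ber}(p)$ otherwise. Let $\P_k$ be the average of $\P_S$ over all $k$-sets $S$. In particular, $\P_0$ is the Erd\H os--R\'enyi law.
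\end{definition}

For $d\ge3$, their spectral methods detect the clique when $k\ge C\sqrt n$ and recover it when $k\gg\sqrt n$. With all of $H$ available, exhaustive search detects cliques of polylogarithmic size. There are two ways to narrow this gap without storing more data: make better use of $A^{(2)}$, or store something else of the same size. To bound both at once, we need a class of competitors to the adjacency matrix. Arbitrary short functions of $H$ will not do, because the answer is one of them. The feature of $A^{(2)}$ that we retain is that any part of the data can be compressed without seeing the rest.

\begin{definition}[Order-invariant summary]\label{def:summary}
Let $\Phi$ be a map on $\{0,1\}^{\cE}$. For $E\subseteq\cE$ and $h\in\{0,1\}^E$, let $\Phi(h,\cdot)$ be the map on $\{0,1\}^{\cE\setminus E}$ obtained by fixing the coordinates in $E$ to $h$. For $b\ge1$, we call $\Phi$ an \emph{order-invariant summary of $b$ bits}, or a \emph{$b$-bit summary}, if
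\[
\bigl|\{\Phi(h,\cdot):h\in\{0,1\}^E\}\bigr|\le 2^b\qquad\text{for every }E\subseteq\cE .
\]
A summary may depend on $n,d,k,p$. It may also be drawn at random, independently of $H$, in which case the draw is known to the statistician.
\end{definition}

\begin{example}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\Phi(H)=\sum_{e:H_e=1}g_e$, where the $g_e$ lie in a commutative monoid, and suppose that $\Phi$ takes at most $2^b$ values. Then $\Phi$ is a $b$-bit summary, because $\Phi(h,0)$ determines $\Phi(h,\cdot)$. This covers subsampling, linear hashing over finite fields and the unweighted graph projection. It also covers any $m$ linear measurements with integer coefficients of size $n^{O(1)}$, with $b=O(m\log n)$. In particular, $A^{(t)}$ is an $O(n^t\log n)$-bit summary.
\item Suppose that an algorithm with $b$ bits of memory reads the hyperedges of $H$ once and returns the same output $\Phi(H)$ for every arrival order. Presenting the hyperedges in $E$ first shows that $\Phi$ is a $b$-bit summary.
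\end{enumerate}
\end{example}

We consider the two tasks of~\cite{AK}, with $\Phi(H)$ as the only observation and with no limit on running time.
\begin{itemize}
\item \textbf{Detection:} A test $\varphi=\varphi(\Phi(H))\in\{0,1\}$ must distinguish the null model from a planted clique of size at least $k$. Its risk is
\[
\Risk(\varphi)\coloneqq\P_0(\varphi=1)+\max_{k\le k'\le n}\P_{k'}(\varphi=0).
\]
A sequence of summaries \emph{permits detection} if some tests have risk $o(1)$. Ignoring the data gives risk $1$.
\item \textbf{Recovery:} The planted set $S$ is uniform among $k$-sets, and an estimator returns a $k$-set $\hat S=\hat S(\Phi(H))$. A sequence of summaries \emph{permits exact recovery} if some estimators have $\P(\hat S=S)\to1$.
\end{itemize}

Section~\ref{sec:related} describes earlier work, and Section~\ref{sec:main} states the results. Section~\ref{sec:discussion} outlines the arguments and their scope. The proofs are in Section~\ref{sec:proofs}, with general inequalities deferred to Appendix~\ref{app}.

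\subsection{Our contributions}

All results are for fixed $d$ and $p$, and concern summaries in the sense of Definition~\ref{def:summary}.
\begin{itemize}
\item Optimality of the adjacency matrix: For $d\ge3$, and up to logarithmic factors in $k$, the matrix $A^{(2)}$ permits detection and exact recovery when $k\ge n^{(d-2)/(2d-3)}$. Below this scale no summary of $n^2\log^{O(1)}n$ bits permits either. Each table $A^{(t)}$ with $t<d$ is optimal for its size in the same sense (Corollary~\ref{cor:optimal}).
\item Least summary size: For $k=n^{\kappa+o(1)}$, with $\kappa$ outside $d-1$ breakpoints, we determine the number of bits needed for each task up to a factor $n^{o(1)}$ (Corollary~\ref{cor:exponents}). For $\kappa<1/2$, the optimum is attained by part of a single codegree table.
\item A comparison inequality: For any $b$-bit summary, the effect of forcing an arbitrary set of hyperedges to be present is bounded by one quadratic form of norm $O(1)$ and trace $O(b\log n)$ (Proposition~\ref{prop:comparison}).
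\end{itemize}

\paragraph{Notation.}
Asymptotics are as $n\to\infty$, and $n$ is always taken sufficiently large. The letters $c,C$ and implied constants denote positive numbers depending only on $d$ and $p$. Logarithms are natural, and $N\coloneqq\binom nd$. We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the positive semidefinite order. The law of $\Phi(H)$ under $\P$ is $\P^\Phi$, and $\|\cdot\|_1$ is the $\ell^1$ norm of a signed measure. For $E\subseteq\cE$, let $I_E$ be the coordinate projection of $\R^{\cE}$ onto $E$. For $0\le t\le d$, let $W_t$ be the $\binom nt\times N$ inclusion matrix, $(W_t)_{T,e}=\one\{T\subseteq e\}$, so that $A^{(t)}=W_tH$.

\section{Related work}\label{sec:related}

For a fully observed hypergraph, the clique number was found by Bollob\'as and Erd\H os~\cite{BE}, and Luo and Zhang~\cite{LZ} study the statistical and computational limits of planted problems. Inference from pair counts has been considered for community detection~\cite{GJ}, and reconstruction of a sparse hypergraph from its graph projection in~\cite{BGP,BGPY}. Our starting point~\cite{AK} gives sufficient conditions for planted clique detection and recovery from $A^{(2)}$, and contains no lower bound. These works analyze particular projections, whereas we optimize over the summary.

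The closest lower bounds concern graphs. R\'acz and Schiffer~\cite{RS} showed that, up to logarithmic factors, $n^2/k^2$ edge queries are necessary and sufficient for detection. Our upper bounds borrow their idea of restricting attention to a subset of the vertices, and combine it with the scan statistic used for submatrix detection~\cite{BI}. Rashtchian, Woodruff, Ye and Zhu~\cite{RWYZ} proved that about $n^2/k^4$ general linear queries are necessary, and left the gap to $n^2/k^2$ open. Garg, Hastings, Pabbaraju and Sharan~\cite{GHPS} obtain multi-pass memory bounds of the same order $n^2/k^4$ for planted bicliques. For $d=2$ and $1\ll k\le\sqrt n/\log^3n$, Theorem~\ref{thm:detection} gives $n^2/k^2$ up to logarithmic factors for non-adaptive sketches, with the composite alternative above. It does not cover the adaptive models of those two papers. For $d\ge3$ there is a further phenomenon: aggregating hyperedges can be polynomially better than sampling them, and a tight bound must account for every order of aggregation.

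Several ingredients of our proofs are known. Merging the states of an order-invariant computation is due to Feldman et al.~\cite{FMSSS}. The trace bound in Lemma~\ref{lem:levelone} is the level-one inequality, with the entropy proof of~\cite{IMR}; bounds of this type are central in distributed estimation~\cite{HOW}. Decoupling by a random partition is classical~\cite{dlPG}, and is applied to Fourier levels in~\cite{CGLLS}. Lemma~\ref{lem:CLL} is a tensorized special case of an inequality of Carlen, Lieb and Loss~\cite{CLL}. Second moment bounds for linear sketches of Gaussian data appear in~\cite{ANPW,LW}. Finally, \cite{RWYZ} also reduce a search problem to the identification of one missing vertex.

\section{Main results}\label{sec:main}

Throughout, $d\ge2$ and $p\in(0,1)$ are fixed. Planting raises an entry of $A^{(t)}$ inside the clique by order $k^{d-t}$, while its null variance has order $n^{d-t}$. The squared signal-to-noise ratio is therefore of order
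\[
\mu_t\coloneqq(k^2/n)^{d-t},\qquad 0\le t\le d.
\]
For $t\ge2$ put $\ell_t\coloneqq\mu_t^{-1/(t-1)}$. Roughly, a scan of $A^{(t)}$ must cover $\ell_t$ clique vertices to succeed. Define
\begin{equation}\label{eq:B}
\Bd_t\coloneqq\Bigl(\frac{n\ell_t}{k}\Bigr)^t\quad(2\le t\le d),
\qquad
\Br_t\coloneqq\frac{n^d}{k^{2d-t-1}}\quad(1\le t\le d).
\end{equation}

\subsection{Detection}

\begin{theorem}\label{thm:detection}
Suppose that $k\to\infty$ and
\begin{equation}\label{eq:delta}
\delta\coloneqq\frac{k^2}n+\sum_{t=2}^d\frac{\min\{b,n^t\}}{\Bd_t}=o\bigl(\log^{-d-3}n\bigr).
\end{equation}
Then every test based on a $b$-bit summary has risk at least $1-o(1)$.
\end{theorem}

\subsection{Recovery}

The next bound limits even the recovery of a small fraction of the clique.

\begin{theorem}\label{thm:recovery}
Let $d\le k\le n/2$. Every estimator based on a $b$-bit summary satisfies
\[
\frac{\E|\hat S\cap S|}{k}\le\frac{3k}n+C\left(\sum_{t=1}^d\frac{\min\{b\log n,\,n^t\}}{\Br_t}\right)^{1/2}.
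\]
\end{theorem}

\subsection{Matching summaries}

\begin{theorem}\label{thm:upper}
There is a constant $C_0=C_0(d,p)$ such that the following hold when $k\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $1\le t\le d$ and $k^{2d-t-1}\ge C_0n^{d-t}\log n$, then $A^{(t)}$ permits detection and exact recovery.
\item If in addition $t\ge2$ and $k\le\sqrt n$, then $O(\Bd_t\log^2n)$ prescribed entries of $A^{(t)}$ permit detection, and $O(\Br_t\log n)$ prescribed entries permit exact recovery.
\item If $k\ge\sqrt n\log n$, then the number of hyperedges permits detection, and a random linear sketch of $A^{(1)}$ with $O((k+\Br_1)\log^3n)$ bits permits exact recovery.
\end{enumerate}
\end{theorem}

\subsection{Optimal summaries}

The condition in Theorem~\ref{thm:upper}(a) singles out the exponents
\[
\kappa_t\coloneqq\frac{d-t}{2d-t-1},\qquad \tfrac12=\kappa_1>\kappa_2>\dots>\kappa_d=0 .
\]
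The case $t=2$ of the following corollary concerns the adjacency matrix.

\begin{corollary}[Optimality of codegree tables]\label{cor:optimal}
Fix $1\le t\le d-1$ and $a\ge0$, and let $k\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $k\ge n^{\kappa_t}(C_0\log n)^{1/(2d-t-1)}$, then $A^{(t)}$ permits detection and exact recovery.
\item If $k\le n^{\kappa_t}/\log^{a+d+4}n$, then for every summary of $n^t\log^an$ bits, all tests have risk at least $1-o(1)$ and all estimators have $\E|\hat S\cap S|=o(k)$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Least summary size]\label{cor:exponents}
Let $k=n^{\kappa+o(1)}$ with $\kappa\in(0,1)\setminus\{\kappa_1,\dots,\kappa_{d-1}\}$. If $\kappa_t<\kappa<\kappa_{t-1}$ for some $2\le t\le d$, put
\[
\bd\coloneqq t(1-\kappa)+\frac{t(d-t)}{t-1}(1-2\kappa),
\qquad
\br\coloneqq d-(2d-t-1)\kappa .
\]
If $\kappa>1/2$, put $\bd\coloneqq0$ and $\br\coloneqq\max\{\kappa,\,d-(2d-2)\kappa\}$. Fix $\varepsilon>0$.
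\begin{enumerate}[label=(\alph*)]
\item Some summary of $n^{\bd+o(1)}$ bits permits detection. With at most $n^{\bd-\varepsilon}$ bits, every test has risk at least $1-o(1)$.
\item Some summary of $n^{\br+o(1)}$ bits permits exact recovery. With at most $n^{\br-\varepsilon}$ bits, every estimator has $\P(\hat S=S)=o(1)$.
\end{enumerate}
\end{corollary}

For $d=3$ and $d=4$ the exponents are as follows.
\[
\begin{array}{c|c|c|c|c}
d&\kappa&\text{table used}&\bd&\br\\\hline
3&(0,1/3)&H&3-3\kappa&3-2\kappa\\
 &(1/3,1/2)&A^{(2)}&4-6\kappa&3-3\kappa\\
 &(1/2,1)&A^{(1)}&0&\max\{\kappa,3-4\kappa\}\\\hline
4&(0,1/4)&H&4-4\kappa&4-3\kappa\\
 &(1/4,2/5)&A^{(3)}&9/2-6\kappa&4-4\kappa\\
 &(2/5,1/2)&A^{(2)}&6-10\kappa&4-5\kappa\\
 &(1/2,1)&A^{(1)}&0&\max\{\kappa,4-6\kappa\}
\end{array}
\]

\section{Discussion}\label{sec:discussion}

\subsection{Proof strategy}

We expand the likelihood ratio of $H$ by degree, and bound the conditional expectation of each term given $\Phi$. For degree one, it is enough to know that $\Phi$ has entropy $O(b)$. For degree $r$, we colour $\cE$ at random with about $r$ colours and reveal a separate summary of each colour class. These summaries are independent under $\P_0$, and they determine $\Phi$. At a cost of $C^r$, the degree-$r$ term becomes a product of $r$ degree-one terms.

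For recovery, this shows that adding one vertex to the clique barely changes the law of the summary, so that vertex cannot be identified.

Detection needs more. Below the threshold, a \emph{given} clique can change the law of the summary substantially, and only the average over cliques is close to the null. We split the indicator vector of the clique into components of orders $t=0,\dots,d$. With at least $\ell_t$ colours, each class sees little of the component of order $t$. With fewer colours, a class may see much of it, but hypercontractivity shows that the contributions of two independent cliques have a small inner product. For $t\ge2$, these two ranges meet under the condition that $\min\{b,n^t\}$ is small compared with $\Bd_t$.

\subsection{Comparison with the spectral guarantees and outlook}

Let $d\ge3$. By Corollary~\ref{cor:optimal}, the exponent $1/2$ of~\cite{AK} can be lowered to $\kappa_2$ with the same data, and no further with any summary of that size. Moreover, the next improvement is expensive. As $\kappa$ decreases through $\kappa_2$, the exponent $\br$ jumps from $2$ to $2+\kappa_2$. For $d\ge4$, the exponent $\bd$ also jumps, from $2$ to $2+(d-3)/(4d-6)$.

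Our procedures below $\sqrt n$ use exhaustive search, so they do not improve the polynomial-time guarantees of~\cite{AK}. We do not treat $p=p_n\to0$, and the logarithmic factors are not optimized. The lower bounds do not apply to adaptive queries, or to streaming algorithms whose output may depend on the arrival order. It would be interesting to know which of the exponents survive in those models.

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:linear}--\ref{sec:recproof}, $\Phi$ is a deterministic $b$-bit summary. The bounds are uniform in $\Phi$ and use priors on $S$ that do not depend on $\Phi$. They therefore extend to random summaries by averaging.

\subsection{Decoupling a summary}\label{sec:linear}

For $E\subseteq\cE$, let $Y_E\coloneqq\Phi(H|_E,\cdot)$. This random variable depends only on $H|_E$ and takes at most $2^b$ values.

\begin{lemma}[Merging]\label{lem:merge}
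If $E_1,\dots,E_R$ partition $\cE$, then $\Phi(H)$ is a function of $(Y_{E_1},\dots,Y_{E_R})$.
\end{lemma}

\begin{proof}
Suppose that $H$ and $H'$ give the same value of every $Y_{E_j}$. Replacing $H|_{E_j}$ by $H'|_{E_j}$ preserves $\Phi$, whatever the other coordinates are. Make these replacements for $j=1,\dots,R$ in turn.
\end{proof}

Define
\[
\sigma_e\coloneqq\frac{H_e-p}{\sqrt{p(1-p)}},\qquad
\xi_E\coloneqq\E_0[\sigma\mid Y_E]\in\R^{\cE},\qquad
J_E\coloneqq\E_0[\xi_E\xi_E^\top].
\]
The vector $\xi_E$ vanishes outside $E$, so $J_E=I_EJ_EI_E$.

\begin{lemma}[Degree one]\label{lem:levelone}
For every $E\subseteq\cE$, we have $0\preceq J_E\preceq I_E$ and $\tr J_E\le Cb$.
\end{lemma}

\begin{proof}
For $u\in\R^{\cE}$, Jensen's inequality gives
\[
u^\top J_Eu=\E_0\bigl(\E_0[\langle I_Eu,\sigma\rangle\mid Y_E]\bigr)^2\le\|I_Eu\|_2^2 .
\]
Write $\mathsf I$ for mutual information under $\P_0$. By Pinsker's inequality and the independence of the $H_e$,
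\[
2p(1-p)\tr J_E=2\sum_e\E_0\bigl(\P_0(H_e=1\mid Y_E)-p\bigr)^2
\le\sum_e\mathsf I(H_e;Y_E)\le\mathsf I(H;Y_E).
\]
The last quantity is at most $b\log2$.
\end{proof}

Let $\cD$ be the set of powers of two in $[1,2N]$, so that $|\cD|\le C\log n$. For $1\le r\le N$, let $R(r)\in\cD$ be the least power of two that is at least $r$. Given $R$, assign independent uniform colours from $[R]$ to the elements of $\cE$, and let $E_1,\dots,E_R$ be the colour classes. We write $\Ec_R$ for expectation over this colouring. Under $\Ec_R$, the letter $E$ stands for the class $E_1$.

For $v\in\{0,1\}^{\cE}$, let $\P_v$ be obtained from $\P_0$ by setting $H_e=1$ whenever $v_e=1$. Put $\gamma\coloneqq\sqrt{(1-p)/p}$.

\begin{proposition}[Decoupling]\label{prop:decouple}
For every finite measure $\nu$ on $\{0,1\}^{\cE}$,
\[
\left\|\int(\P_v^\Phi-\P_0^\Phi)\,d\nu(v)\right\|_1
\le\sum_{r=1}^N(6\gamma)^r\,\Ec_{R(r)}
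\left\|\int\prod_{j=1}^r\langle v,\xi_{E_j}\rangle\,d\nu(v)\right\|_{L^2(\P_0)} .
\]
\end{proposition}

\begin{proof}
Since $H_e/p=1+\gamma\sigma_e$,
\[
\frac{d\P_v}{d\P_0}=\prod_e(1+\gamma v_e\sigma_e)=1+\sum_{r=1}^N\gamma^rL_{v,r},
\qquad
L_{v,r}\coloneqq\sum_{\alpha\in\binom{\cE}r}\prod_{e\in\alpha}v_e\sigma_e .
\]
The left side of the claim is therefore at most
\begin{equation}\label{eq:levels}
\sum_{r=1}^N\gamma^r\left\|\E_0\left[\int L_{v,r}\,d\nu(v)\,\middle|\,\Phi\right]\right\|_{L^2(\P_0)} .
\end{equation}
Fix $r$ and let $R=R(r)$. A tuple $(e_1,\dots,e_r)$ lies in $E_1\times\dots\times E_r$ with probability $R^{-r}$ if its entries are distinct, and with probability zero otherwise. Hence
\begin{equation}\label{eq:rainbow}
L_{v,r}=\frac{R^r}{r!}\,\Ec_R\prod_{j=1}^r\langle v,I_{E_j}\sigma\rangle,
\qquad
\frac{R^r}{r!}\le\frac{(2r)^r}{r!}\le6^r .
\end{equation}
For a fixed colouring, the restrictions $H|_{E_j}$ are independent, so
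\[
\E_0\left[\prod_{j=1}^r\langle v,I_{E_j}\sigma\rangle\,\middle|\,Y_{E_1},\dots,Y_{E_R}\right]
=\prod_{j=1}^r\langle v,\xi_{E_j}\rangle .
\]
Insert \eqref{eq:rainbow} into \eqref{eq:levels} and move $\Ec_R$ outside the norm by the triangle inequality. By Lemma~\ref{lem:merge}, conditioning on $(Y_{E_1},\dots,Y_{E_R})$ in place of $\Phi$ can only increase each norm. This proves the claim.
\end{proof}

\begin{proposition}[Comparison with a quadratic form]\label{prop:comparison}
For every $b$-bit summary $\Phi$, there is a matrix $\bar J$ with $0\preceq\bar J\preceq2I$ and $\tr\bar J\le Cb\log n$ such that
\[
\|\P_v^\Phi-\P_0^\Phi\|_1\le24\gamma\,(v^\top\bar Jv)^{1/2}\qquad\text{for all }v\in\{0,1\}^{\cE}.
\]
\end{proposition}

\begin{proof}
Take $\bar J\coloneqq\sum_{R\in\cD}\Ec_RJ_E$. Since $\Ec_RI_E=I/R$, Lemma~\ref{lem:levelone} gives the bounds on $\bar J$. Apply Proposition~\ref{prop:decouple} to the unit mass at $v$. By independence of the $\xi_{E_j}$ and Lemma~\ref{lem:CLL},
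\[
\Ec_R\Bigl\|\prod_{j=1}^r\langle v,\xi_{E_j}\rangle\Bigr\|_{L^2(\P_0)}
=\Ec_R\prod_{j=1}^r(v^\top J_{E_j}v)^{1/2}
\le(\Ec_R\,v^\top J_Ev)^{r/2}\le(v^\top\bar Jv)^{r/2}.
\]
Thus the distance is at most $\sum_{r\ge1}y^r$, where $y\coloneqq6\gamma(v^\top\bar Jv)^{1/2}$. If $y\le1/2$, this is at most $2y$. Otherwise the distance is at most $2\le4y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:detection}}

\subsubsection{The prior and its components}

Put $\rho\coloneqq2k/n$. By \eqref{eq:delta}, we may assume that $\delta\le1$, and hence $n\rho^2\le4$. Let $x\in\{0,1\}^n$ have independent $\mathrm{Ber}(\rho)$ coordinates, and plant a clique on its support. The resulting law is $\P_{v(x)}$, where $v(x)_e=\prod_{i\in e}x_i$.

For $0\le t\le d$, let $z^{(t)}(x)$ be the vector with entries $\prod_{i\in T}(x_i-\rho)$, indexed by the $t$-sets $T$. Expanding $x_i=\rho+(x_i-\rho)$ gives
\[
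v(x)=\sum_{t=0}^dv^{(t)}(x),\qquad v^{(t)}(x)\coloneqq\rho^{d-t}W_t^\top z^{(t)}(x).
\]
By independence,
\begin{equation}\label{eq:cov}
\E_x\,z^{(t)}(x)z^{(t)}(x)^\top\preceq\rho^tI .
\end{equation}
Let $x'$ be an independent copy of $x$, and define
\begin{gather*}
Q_{t,E}\coloneqq\rho^{2(d-t)}W_tJ_EW_t^\top,\\
\Gamma_{t,E}(x,x')\coloneqq v^{(t)}(x)^\top J_Ev^{(t)}(x')=z^{(t)}(x)^\top Q_{t,E}\,z^{(t)}(x').
\end{gather*}
Write $b_t\coloneqq\min\{b,n^t\}$, and let $\Delta_t(E)$ be the largest number of elements of $E$ containing a given $t$-set. Lemma~\ref{lem:levelone} and Lemma~\ref{lem:inclusion}(a,b), applied to $W_tI_E$, give
\begin{equation}\label{eq:Q}
\|Q_{t,E}\|\le C\rho^{2(d-t)}\Delta_t(E),\qquad
\tr Q_{t,E}\le C\rho^{2(d-t)}\Delta_t(E)\,b_t .
\end{equation}
Extend the definition of $\ell_t$ by $\ell_0\coloneqq1$ and $\ell_1\coloneqq k$, and note that $\ell_d=1$. Then
\begin{equation}\label{eq:K}
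K_t\coloneqq\mu_t(k/n)^tb_t\le\delta\ell_t\qquad(0\le t\le d).
\end{equation}
For $t\le1$ this follows from $b_t\le n^t$ and $\mu_t\le k^2/n\le\delta$. For $t\ge2$ it follows from $b_t\le\delta\Bd_t$ and $\mu_t\ell_t^{t-1}=1$.

\subsubsection{Bounds for one colour class}

Let $\Lambda\coloneqq\lceil\log n\rceil$, and for $R\in\cD$ let $m_R\coloneqq2R\Lambda$. Define
\[
F_{t,R}(x,E)\coloneqq
\begin{cases}
\Gamma_{t,E}(x,x)^{1/2},&R\ge\ell_t,\\[2pt]
\bigl(\E_{x'}|\Gamma_{t,E}(x,x')|^{m_R}\bigr)^{1/m_R},&R<\ell_t .
\end{cases}
\]

\begin{lemma}\label{lem:oneclass}
For all $0\le t\le d$ and $R\in\cD$,
\[
\Ec_R\E_xF_{t,R}(x,E)^2\le C\delta\log^{d+2}n .
\]
\end{lemma}

\begin{proof}
Abbreviate $F=F_{t,R}(x,E)$, $Q=Q_{t,E}$ and $m=m_R$.

\emph{Case 1: $R\ge\ell_t$.} By \eqref{eq:cov}, $\E_xF^2\le\rho^t\tr Q$. Hence \eqref{eq:Q} and Lemma~\ref{lem:inclusion}(c) give
\[
\Ec_R\E_xF^2\le C\rho^{2d-t}b_t\Bigl(\frac{n^{d-t}}R+\log n\Bigr)
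\le C\Bigl(\frac{K_t}R+K_d\log n\Bigr)\le C\delta\log n .
\]
Here we used $\rho^{2d-t}b_t\le\rho^db_d=2^dK_d$, and then \eqref{eq:K}.

In the remaining cases $R<\ell_t$. This forces $1\le t\le d-1$ and $R\le n^{d-t}$, so Lemma~\ref{lem:inclusion}(c) yields
\begin{equation}\label{eq:Delta}
\Ec_R\bigl(\rho^{2(d-t)}\Delta_t(E)\bigr)^2\le C\mu_t^2R^{-2}\log^2n .
\end{equation}

\emph{Case 2: $R<\ell_t$ and $t\ge2$.} For fixed $x$, Lemma~\ref{lem:moments}(a) gives $F^2\le m^t\|Qz^{(t)}(x)\|_2^2$. By \eqref{eq:cov},
\[
\E_xF^2\le m^t\rho^t\tr(Q^2)\le m^t\rho^t\|Q\|\tr Q .
\]
Using \eqref{eq:Q}, \eqref{eq:Delta} and \eqref{eq:K} in turn,
\begin{align*}
\Ec_R\E_xF^2
&\le C(R\log n)^t\rho^tb_t\,\mu_t^2R^{-2}\log^2n
\le C\mu_tK_tR^{t-2}\log^{t+2}n\\
&\le C\delta\mu_t\ell_t^{t-1}\log^{t+2}n=C\delta\log^{t+2}n .
\end{align*}

\emph{Case 3: $R<\ell_t$ and $t=1$.} By Jensen's inequality and Lemma~\ref{lem:moments}(b),
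\[
\E_xF^2\le\bigl(\E_{x,x'}|\Gamma_{1,E}(x,x')|^m\bigr)^{2/m}\le Cm^2\|Q\|^2 .
\]
Now \eqref{eq:Q} and \eqref{eq:Delta} give $\Ec_R\E_xF^2\le C\mu_1^2\log^4n\le C\delta\log^4n$.
\end{proof}

Set $\eta\coloneqq(\delta\log^{d+3}n)^{1/4}$. By \eqref{eq:delta}, $\eta\to0$, and we assume that $\eta\le1$. Define
\[
G\coloneqq\bigl\{x:\ \Ec_RF_{t,R}(x,E)^2\le\eta^2\text{ for all }0\le t\le d\text{ and }R\in\cD\bigr\}.
\]
This set does not depend on any colouring. Lemma~\ref{lem:oneclass}, Markov's inequality and a union bound over the $O(\log n)$ pairs $(t,R)$ give
\begin{equation}\label{eq:G}
\P(x\notin G)\le C\eta^2 .
\end{equation}

\subsubsection{Products over colour classes}

\begin{lemma}\label{lem:product}
Let $1\le r\le N$, $R=R(r)$ and $t_1,\dots,t_r\in\{0,\dots,d\}$. Then
\[
Z\coloneqq\Bigl\|\E_x\Bigl[\one_G(x)\prod_{j=1}^r\langle v^{(t_j)}(x),\xi_{E_j}\rangle\Bigr]\Bigr\|_{L^2(\P_0)}
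\quad\text{satisfies}\quad
\Ec_RZ\le(3^d\eta)^{r/2}.
\]
\end{lemma}

\begin{proof}
Write $F_j(x)\coloneqq F_{t_j,R}(x,E_j)$. Lemma~\ref{lem:CLL} and the definition of $G$ give
\begin{equation}\label{eq:useCLL}
\Ec_R\prod_{j\in\mathcal J}F_j(x)\le\eta^{|\mathcal J|}\qquad\text{for all }x\in G\text{ and }\mathcal J\subseteq[r].
\end{equation}
Let $\mathcal B\coloneqq\{j:R\ge\ell_{t_j}\}$ and $\Pi(x)\coloneqq\prod_{j\in\mathcal B}F_j(x)$.

Fix the colouring. Since the $\xi_{E_j}$ are independent under $\P_0$,
\[
Z^2=\E_{x,x'}\Bigl[\one_G(x)\one_G(x')\prod_{j=1}^r\Gamma_{t_j,E_j}(x,x')\Bigr].
\]
For $j\in\mathcal B$, the Cauchy--Schwarz inequality gives $|\Gamma_{t_j,E_j}(x,x')|\le F_j(x)F_j(x')$. Next apply H\"older's inequality in $x'$, with exponent $m_R$ for each factor $j\notin\mathcal B$ and exponent $q\coloneqq2\Lambda/(2\Lambda-1)$ for $\one_G(x')\Pi(x')$. These exponents are admissible because $r/m_R+1/q\le1$. We obtain $Z^2\le Z_1Z_2$, where
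\[
Z_1\coloneqq\E_x\Bigl[\one_G(x)\prod_{j=1}^rF_j(x)\Bigr],\qquad
Z_2\coloneqq\bigl(\E_x[\one_G(x)\Pi(x)^q]\bigr)^{1/q}.
\]

By \eqref{eq:useCLL}, $\Ec_RZ_1\le\eta^r$. To bound $Z_2$, note that the entries of $v^{(t)}(x)$ are at most $2^d$ in absolute value. Since $J_E\preceq I$, we get $F_j(x)\le2^d\sqrt N\le n^d$ for $j\in\mathcal B$. As $q-1\le1/\log n$, it follows that $\Pi^q\le3^{dr}\Pi$. Jensen's inequality and \eqref{eq:useCLL} then give $\Ec_RZ_2\le(3^{dr})^{1/q}\le3^{dr}$. Finally,
\[
\Ec_RZ\le(\Ec_RZ_1)^{1/2}(\Ec_RZ_2)^{1/2}\le(3^d\eta)^{r/2}.\qedhere
\]
\end{proof}

\subsubsection{Conclusion of the proof}

Apply Proposition~\ref{prop:decouple} to the measure $\nu(\cdot)=\P(v(x)\in\cdot\,,\ x\in G)$. Expanding $v=\sum_tv^{(t)}$ in each of the $r$ factors produces $(d+1)^r$ terms, each covered by Lemma~\ref{lem:product}. Together with \eqref{eq:G}, this shows that $\bar\P\coloneqq\E_x\P_{v(x)}$ satisfies
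\[
\|\bar\P^\Phi-\P_0^\Phi\|_1\le2\P(x\notin G)+\sum_{r\ge1}\Bigl(6\gamma(d+1)\sqrt{3^d\eta}\Bigr)^r=O(\sqrt\eta).
\]
The law $\bar\P$ is the mixture of the laws $\P_{k'}$ with $k'\sim\mathrm{Bin}(n,2k/n)$. By Chebyshev's inequality, $k'<k$ has probability at most $2/k$. Hence every test satisfies
\[
\Risk(\varphi)\ge\P_0(\varphi=1)+\bar\P(\varphi=0)-\frac2k\ge1-O(\sqrt\eta)-\frac2k=1-o(1).
\]
This proves Theorem~\ref{thm:detection}.\qed

\subsection{Proof of Theorem~\ref{thm:recovery}}\label{sec:recproof}

\subsubsection{Removing one vertex}

Choose $U\subset[n]$ uniformly with $|U|=\lceil n/2\rceil$. Given $U$, choose independently a uniform $(k-1)$-set $S'\subseteq U$ and a uniform vertex $i\notin U$. Put $S\coloneqq S'\cup\{i\}$. By symmetry, $S$ is a uniform $k$-set and $i$ is a uniform element of $S$. Therefore
\begin{equation}\label{eq:overlap}
\frac{\E|\hat S\cap S|}k=\E\,\P_S(i\in\hat S)
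\le\E\,\P_{S'}(i\in\hat S)+\E\|\P_S^\Phi-\P_{S'}^\Phi\|_1 .
\end{equation}
Given $U$ and $S'$, the law $\P_{S'}$ does not depend on $i$. The first term on the right is thus at most $k/\lfloor n/2\rfloor\le3k/n$.

From now on condition on $U$. Let $\cE'\coloneqq\cE\setminus\binom Ud$ and $\Psi(H)\coloneqq Y_{\cE'}$. For $h\in\{0,1\}^E$, the map $\Psi(h,\cdot)$ is determined by $\Phi(h|_{E\cap\cE'},\cdot)$. Hence $\Psi$ is again a $b$-bit summary, and it does not depend on $S'$ or $i$.

Let $v$ be the indicator of $\{e\in\cE:i\in e\subseteq S\}$. The restriction of $H$ to $\binom Ud$ has the same law under $\P_S$ and $\P_{S'}$, and under both it is independent of $\Psi$. Together with $\Psi$, it determines $\Phi$. Moreover, $\Psi$ has law $\P_v^\Psi$ under $\P_S$ and law $\P_0^\Psi$ under $\P_{S'}$. Consequently,
\[
\|\P_S^\Phi-\P_{S'}^\Phi\|_1\le\|\P_v^\Psi-\P_0^\Psi\|_1 .
\]
Let $\bar J$ be the matrix that Proposition~\ref{prop:comparison} associates with $\Psi$, and let $\Sigma\coloneqq\E[vv^\top\mid U]$. By Jensen's inequality,
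\begin{equation}\label{eq:trace}
\E\bigl[\|\P_S^\Phi-\P_{S'}^\Phi\|_1\bigm|U\bigr]\le24\gamma\bigl(\tr(\bar J\Sigma)\bigr)^{1/2}.
\end{equation}

\subsubsection{Conclusion of the proof}

Put $\rho\coloneqq2k/n\le1$. For $0\le a\le d-1$, let $\pi(a)$ be the probability that $S'$ contains a given subset of $U$ of size $2d-2-a$. Then $\pi(a)\le\rho^{2d-2-a}$. Newton's interpolation formula gives
\[
\pi(a)=\sum_{t=1}^dc_t\binom a{t-1},\qquad
c_t\coloneqq\sum_{j=0}^{t-1}(-1)^{t-1-j}\binom{t-1}j\pi(j),\qquad
|c_t|\le2^d\rho^{2d-t-1}.
\]

The entry $\Sigma_{ef}$ vanishes unless $e\setminus U=f\setminus U$ is a single vertex. In that case it equals $\pi(|e\cap f\cap U|)/\lfloor n/2\rfloor$. Obtain $\widetilde W_t$ from $W_t$ by setting to zero every row $T$ with $|T\setminus U|\ne1$ and every column $e$ with $|e\setminus U|\ne1$. Then $(\widetilde W_t^\top\widetilde W_t)_{ef}$ equals $\binom{|e\cap f\cap U|}{t-1}$ if $e\setminus U=f\setminus U$ is a single vertex, and vanishes otherwise. It follows that
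\[
\Sigma=\frac1{\lfloor n/2\rfloor}\sum_{t=1}^dc_t\,\widetilde W_t^\top\widetilde W_t .
\]
By Lemma~\ref{lem:inclusion}(a), $\|\widetilde W_t\|^2\le\|W_t\|^2\le2^dn^{d-t}$. Lemma~\ref{lem:inclusion}(b) now gives
\[
\tr(\bar J\Sigma)\le\frac Cn\sum_{t=1}^d\rho^{2d-t-1}n^{d-t}\min\{b\log n,n^t\}
\le C\sum_{t=1}^d\frac{\min\{b\log n,n^t\}}{\Br_t}.
\]
Substituting into \eqref{eq:trace} and \eqref{eq:overlap} proves Theorem~\ref{thm:recovery}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $1\le t\le d$ and let $k\ge2d$. Put
\[
M\coloneqq A^{(t)}-\E_0A^{(t)},\qquad\theta\coloneqq(1-p)\binom{k-t}{d-t}\ge ck^{d-t}.
\]
Then $\E_SM_T=0$ for $T\not\subseteq S$. For $T\subseteq S$ and $|S|\ge k$, we have $\E_SM_T\ge\theta$, with equality if $|S|=k$. Let $w$ be a vector indexed by the $t$-sets, with entries in $\{0,\pm1\}$ and with $q\ge1$ nonzero entries. We have $\langle w,A^{(t)}\rangle=\langle W_t^\top w,H\rangle$ and $\|W_t^\top w\|_2^2\le2^dn^{d-t}q$. So Hoeffding's inequality gives, for every $S\subseteq[n]$,
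\begin{equation}\label{eq:hoeffding}
\P_S\bigl(\langle w,M-\E_SM\rangle\ge\theta q/2\bigr)\le\exp(-c\mu_tq).
\end{equation}

\begin{lemma}[Scanning part of a table]\label{lem:scan}
There is a constant $C_0\ge1$ with the following property. Let $U\subseteq[n]$, and let $s$ be an integer with $2d\le s\le k$ and $\mu_ts^{t-1}\ge C_0\log n$.
\begin{enumerate}[label=(\alph*)]
\item Some test using only $(A^{(t)}_T)_{T\subseteq U}$ errs with probability at most $1/n$ under $\P_0$, and under every $\P_S$ with $|S|\ge k$ and $|S\cap U|\ge s$.
\item Some estimator using only $(A^{(t)}_T)_{|T\setminus U|\le1}$ has $\P_S(\hat S\ne S)\le2/n$ whenever $|S|=k$ and $|S\cap U|\ge s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Reject the null if some $s$-set $V\subseteq U$ has $\sum_{T\subseteq V}M_T\ge\frac\theta2\binom st$. By \eqref{eq:hoeffding}, the type I error is at most $n^s\exp(-c\mu_t\binom st)$. Since $\binom st\ge(s/t)^t$, this is at most $1/n$ for large $C_0$. For the type II error, fix an $s$-set $V\subseteq S\cap U$ and apply \eqref{eq:hoeffding} with $w_T=-\one\{T\subseteq V\}$.

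(b) Let $\cT(V)\coloneqq\{T\in\binom Vt:|T\setminus U|\le1\}$. Choose $\hat S$ to maximize the score $\sum_{T\in\cT(V)}(M_T-\theta/2)$ over all $k$-sets $V$. The score of $V$ minus that of $S$ equals
\[
\langle w,M-\E_SM\rangle-\frac{\theta q}2,\qquad
w=\one_{\cT(V)}-\one_{\cT(S)},\quad q=|\cT(V)\triangle\cT(S)| .
\]
Suppose that $|S\setminus V|=j\ge1$. Any vertex of $S\setminus V$, together with any $t-1$ other vertices of $S\cap U$, forms a member of $\cT(S)\setminus\cT(V)$. Each member arises at most $t$ times, so $q\ge\frac jt\binom{s-1}{t-1}\ge cjs^{t-1}$. There are at most $n^{2j}$ such sets $V$. By \eqref{eq:hoeffding}, the error probability is at most $\sum_{j\ge1}n^{2j}\exp(-cC_0j\log n)$, which is at most $2/n$ for large $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) The hypothesis says that $\mu_tk^{t-1}\ge C_0\log n$. Apply Lemma~\ref{lem:scan} with $U=[n]$ and $s=k$.

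(b) Here $\ell_t\ge1$. Put $s\coloneqq\lceil\ell_t(C_0\log n)^{1/(t-1)}\rceil$ and $u\coloneqq\lceil2sn/k\rceil$. Then $s\to\infty$, and \eqref{eq:B} gives
\[
u^t=O(\Bd_t\log^2n),\qquad nu^{t-1}=O(\Br_t\log n).
\]
If $u\ge n$, the whole table is within both budgets, and (a) applies. Otherwise $s\le k$, and we take $U=[u]$. For a uniform $k'$-set $S$ with $k'\ge k$, the hypergeometric variable $|S\cap U|$ has mean at least $2s$ and variance at most its mean. It is thus at least $s$ with probability at least $1-2/s$. Lemma~\ref{lem:scan} now gives detection from at most $u^t$ entries and exact recovery from at most $nu^{t-1}$ entries.

(c) A clique of size at least $k$ raises the expected number of hyperedges by at least $(1-p)\binom kd\gg n^{d/2}$. The variance is at most $n^d$ under either hypothesis, so Chebyshev's inequality gives detection.

For recovery take $t=1$ and $\tau\coloneqq\sqrt{n^{d-1}\log n}=o(\theta)$. By Hoeffding's inequality, $\|M-\theta\one_S\|_\infty\le\tau$ with probability at least $1-2/n$. Store the sketch of $A^{(1)}$ from Lemma~\ref{lem:countsketch}, with
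\[
m\coloneqq k+\lceil64n\tau^2/\theta^2\rceil=O(k+\Br_1\log n).
\]
It uses $O(m\log^2n)$ bits, and by linearity it determines the sketch of $M$. With probability $1-O(1/n)$, it yields $\hat M$ with $\|\hat M-M\|_\infty\le\tau\sqrt{n/m}\le\theta/8$. The $k$ largest coordinates of $\hat M$ are then those in $S$.
\end{proof}

\subsection{Proofs of the corollaries}

Regard the quantities in \eqref{eq:B} as functions of a real number $k=n^\kappa\ge1$. Direct substitution gives
\begin{equation}\label{eq:omega}
\Br_s=n^s\omega_s,\qquad\Bd_s=n^s\omega_s^{s/(s-1)},\qquad\omega_s\coloneqq n^{(2d-s-1)(\kappa_s-\kappa)} .
\end{equation}
We also claim that
\begin{equation}\label{eq:mono}
\Br_{s+1}\ge\Br_s\quad(1\le s<d),\qquad
\Bd_{s+1}\ge\Bd_s\quad(2\le s<d,\ \kappa_s\le\kappa\le\tfrac12).
\end{equation}
The first inequality holds because $\Br_{s+1}=k\Br_s$. For the second, write $\log_n\Bd_s=s\kappa+(1-2\kappa)(d-1)\frac s{s-1}$. Since $s(d-s)\ge d-1$,
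\[
\log_n\frac{\Bd_{s+1}}{\Bd_s}=\kappa-(1-2\kappa)\frac{d-1}{s(s-1)}
\ge\kappa-(1-2\kappa)\frac{d-s}{s-1}.
\]
The right side is nonnegative exactly when $\kappa\ge\kappa_s$.

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Part (a) restates Theorem~\ref{thm:upper}(a). For (b), we first check that at $k=n^{\kappa_t}$ all the numbers $\Bd_s$ and $\Br_s$ are at least $n^{\min\{s,t\}}$. For $s\le t$ this follows from \eqref{eq:omega}. For $s>t$ it follows from \eqref{eq:mono}, except for $\Bd_s$ when $t=1$, in which case $\Bd_s=n^{s/2}\ge n$.

Each of these numbers is proportional to $k^{-\alpha}$ for some $\alpha\ge1$. For $k$ as in (b), each is therefore at least $n^{\min\{s,t\}}\log^{a+d+4}n$. On the other hand, $\min\{b,n^s\}\le n^{\min\{s,t\}}\log^an$ and $k^2/n\le\log^{-d-4}n$. Hence $\delta=O(\log^{-d-4}n)$, and the sum in Theorem~\ref{thm:recovery} is $o(1)$. Theorems~\ref{thm:detection} and~\ref{thm:recovery} give the claim.
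\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponents}]
Suppose first that $\kappa_t<\kappa<\kappa_{t-1}$. Then $\Bd_t=n^{\bd+o(1)}$ and $\Br_t=n^{\br+o(1)}$, so Theorem~\ref{thm:upper}(b) gives the upper bounds. For the lower bounds, consider the summand of index $s$ in Theorem~\ref{thm:detection} or Theorem~\ref{thm:recovery}. If $s<t$, it is at most a fixed negative power of $n$, by \eqref{eq:omega} and $\kappa<\kappa_s$. If $s\ge t$, it is at most $n^{-\varepsilon+o(1)}$, by \eqref{eq:mono}. Since also $k^2/n=n^{2\kappa-1+o(1)}$, the test has risk at least $1-o(1)$, and $\P(\hat S=S)\le\E|\hat S\cap S|/k=o(1)$.

Now let $\kappa>1/2$. Theorem~\ref{thm:upper}(c) gives the upper bounds, and the lower bound for detection is vacuous. If $\br=d-(2d-2)\kappa$, the lower bound for recovery follows from Theorem~\ref{thm:recovery} and \eqref{eq:mono} as above. If $\br=\kappa$, take $E=\cE$ in Definition~\ref{def:summary}. A deterministic summary then has at most $2^b$ values, so $\P(\hat S=S)\le2^b/\binom nk\le2^{b-k}=o(1)$. Averaging extends this to random summaries.
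\end{proof}

\appendix

\section{Auxiliary inequalities}\label{app}

\subsection{Random colourings}

The next inequality follows from the permanent inequality of~\cite{CLL}. We include a direct proof.

\begin{lemma}\label{lem:CLL}
Colour the elements of a finite set independently and uniformly from $[R]$, with classes $E_1,\dots,E_R$. For $r\le R$ and nonnegative set functions $f_1,\dots,f_r$,
\[
\Ec_R\prod_{j=1}^rf_j(E_j)\le\prod_{j=1}^r\bigl(\Ec_Rf_j(E_1)^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
By adding constant functions, we may take $r=R$. Suppose first that the set has one element $e$. By continuity and homogeneity, assume that $f_j(\emptyset)=1$ for all $j$. Put $y_j\coloneqq f_j(\{e\})$, $u_j\coloneqq\max\{y_j,1\}$ and $w_j\coloneqq\min\{y_j,1\}$, so that $y_j=u_jw_j$. Recall that $\prod(1+a_j)\ge1+\sum a_j$ when the $a_j\ge-1$ all have the same sign. This and the Cauchy--Schwarz inequality give
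\begin{align*}
\prod_j\Bigl(1+\frac{y_j^2-1}R\Bigr)
&=\prod_j\Bigl(1+\frac{u_j^2-1}R\Bigr)\prod_j\Bigl(1+\frac{w_j^2-1}R\Bigr)\\
&\ge\Bigl(\frac1R\sum_ju_j^2\Bigr)\Bigl(\frac1R\sum_jw_j^2\Bigr)\ge\Bigl(\frac1R\sum_jy_j\Bigr)^2,
\end{align*}
which is the claim for one element.

In general, condition on the colours of all elements except $e$. The one-element case bounds the conditional expectation by $\prod_jg_j(E_j\setminus\{e\})$, where
\[
g_j(E')^2\coloneqq\Bigl(1-\frac1R\Bigr)f_j(E')^2+\frac1Rf_j(E'\cup\{e\})^2 .
\]
Induction on the size of the set, applied to the $g_j$, completes the proof.
\end{proof}

\subsection{Inclusion matrices}

Recall that $\Delta_t(E)=\max_{|T|=t}|\{e\in E:T\subseteq e\}|\le n^{d-t}$.

\begin{lemma}\label{lem:inclusion}
Let $0\le t\le d$.
\begin{enumerate}[label=(\alph*)]
\item $\|W_tI_E\|^2\le2^d\Delta_t(E)$ for every $E\subseteq\cE$.
\item If $J\succeq0$ and $W$ has at most $n^t$ rows, then $\|WJW^\top\|\le\|W\|^2\|J\|$ and
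\[
\tr(WJW^\top)\le\|W\|^2\min\{\tr J,\,n^t\|J\|\}.
\]
\item $\Ec_R\Delta_t(E)^2\le C(n^{d-t}/R+\log n)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The squared norm of a nonnegative matrix is at most the product of its largest row sum and its largest column sum. Here these are at most $\Delta_t(E)$ and $\binom dt$.

(b) The norm bound is submultiplicativity. It implies $\tr(WJW^\top)\le n^t\|W\|^2\|J\|$. The other trace bound follows from $W^\top W\preceq\|W\|^2I$.

(c) The variable $\Delta_t(E)$ is the maximum of at most $n^d$ binomial variables, each with mean at most $a\coloneqq n^{d-t}/R$. Hence $\Ec_R\exp(\Delta_t(E))\le n^d\exp(2a)$. So $\Delta_t(E)$ exceeds $2a+d\log n+y$ with probability at most $\exp(-y)$, and integrating this tail proves the claim.
\end{proof}

\subsection{Moment bounds}

Let $x,x'\in\{0,1\}^n$ be independent, with independent $\mathrm{Ber}(\rho)$ coordinates. Put $z_i\coloneqq x_i-\rho$ and $z_i'\coloneqq x_i'-\rho$.

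\begin{lemma}\label{lem:moments}
Let $m\ge2$ be an even integer.
\begin{enumerate}[label=(\alph*)]
\item For every real vector $u$ indexed by the $t$-sets,
$\bigl\|\sum_Tu_T\prod_{i\in T}z_i\bigr\|_{L^m}\le m^{t/2}\|u\|_2$.
\item If $n\rho^2\le4$, then $\|z^\top Qz'\|_{L^m}\le Cm\|Q\|$ for every $Q\in\R^{n\times n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $z$, draw independent signs $\epsilon_i$ with means $z_i$. Unconditionally, these signs are independent and uniform. The polynomial in (a) is the conditional expectation of $\sum_Tu_T\prod_{i\in T}\epsilon_i$ given $z$, so its $L^m$ norm is at most that of the latter. By Bonami's inequality \cite[Theorem~9.21]{OD}, a polynomial of degree $t$ in uniform signs has $L^m$ norm at most $(m-1)^{t/2}$ times its $L^2$ norm. Here the $L^2$ norm is $\|u\|_2$.

(b) Let $\mathcal M\coloneqq\E z^{\otimes m}$ and $X\coloneqq\langle z,z'\rangle$. Then
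\[
\E(z^\top Qz')^m=\langle\mathcal M,Q^{\otimes m}\mathcal M\rangle\le\|Q\|^m\|\mathcal M\|_2^2=\|Q\|^m\,\E X^m .
\]
The variables $z_iz_i'$ are independent, centered, bounded by $1$ and of variance at most $\rho^2$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, we have $\E\exp(\pm X)\le(1+\rho^2)^n\le\exp(4)$. Thus $\E X^m\le2\exp(4)\,m!\le(Cm)^m$.
\end{proof}

\subsection{CountSketch}

We use the following guarantee only in Theorem~\ref{thm:upper}(c).

\begin{lemma}[CountSketch \cite{CCF}]\label{lem:countsketch}
For every integer $m\ge1$, there is a random matrix $L$ with $n$ columns, $O(m\log n)$ rows and entries in $\{0,\pm1\}$ that has the following property. For each fixed $y\in\R^n$, one can compute from $L$ and $Ly$ a vector $\hat y$ such that, with probability at least $1-1/n$,
\[
\|\hat y-y\|_\infty\le m^{-1/2}\min_{|V|\le m}\Bigl(\sum_{i\notin V}y_i^2\Bigr)^{1/2}.
\]
\end{lemma}

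\end{document}
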